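# The Firing Decisions of Noisy Spiking Neurons can Require Exponentially Many, or Unboundedly Many, Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two lower bounds for neural nets of any depth, with arbitrary real weights and no output margin. First, a chain of $n+1$ noisy non-leaky spiking neurons with generic weights computes a function of unbounded real inputs that requires $2^{n/2}$ logistic, tanh, linear saturated or threshold gates. Second, we consider one leaky integrate-and-fire neuron with three synapses, generic time constants and weak inhibition, which detects coincidences in a fixed time window. The number of gates needed to tell whether its potential rises $\eta$ above threshold or stays $\eta$ below it tends to infinity as $\eta\to0$. One noisy neuron with rescaled weights and threshold makes this decision for every $\eta$. The second bound also holds for ReLU, GELU, product and softmax gates.

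## 1 Introduction and Definitions

We use the model of [Maass, 1996], restricted to feedforward networks in which every neuron fires at most once. If the presynaptic neurons $u$ of a neuron $v$ fire at times $t_u$, then $v$ has the *potential*

$$P_v(t)=\sum\nolimits_u w_{u,v}\,\varepsilon_{u,v}(t-t_u)\,.$$

Inhibitory synapses have negative weights, and the *response functions* $\varepsilon_{u,v}$ vanish for negative arguments. A *non-leaky* neuron has the response function $s_+:=\max(0,s)$. A *leaky integrate-and-fire* neuron has differences of two decaying exponentials as response functions (see section 4).

A *noisy* neuron with threshold $\Theta_v$ that has not yet fired does so at the rate $h(P_v(t)-\Theta_v+\xi_v(t))$, for $t\ge0$. Here $\xi_v$ is an arbitrary disturbance with $|\xi_v|\le b$. The function $h\ge 0$ is nondecreasing, tends to $\infty$ at $+\infty$, and is integrable at $-\infty$. An example is $h(u)=e^u$. Integrability is not assumed in [Maass, 1996]. We need it only in section 2, where computations can last arbitrarily long.

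In a feedforward neural net each gate applies its activation function to an affine combination of the network inputs and the outputs of earlier gates. The last gate is a threshold gate, which outputs 1 if its input is $\ge0$ and 0 otherwise. We do not restrict depth, fan-in or weights, and we require no margin at the last gate.

- In a *sigmoidal net* the activation functions are the logistic function $1/(1+e^{-u})$, $\tanh u$, the linear saturated function $\pi(u)=\min(1,u_+)$, and the threshold function.
- In a *generalized net* they are the threshold function, $u^2$, $1/u$, $e^u$, $\log|u|$, $\arctan u$ and $\operatorname{erf}u$, with $1/0:=\log 0:=0$.

A bounded number of generalized gates suffices for a product, for any gate of a sigmoidal net, and for a ReLU, softplus, SiLU or GELU gate. The same holds for softmax, normalization and attention units of fixed dimension.

[Maass, 1996] showed that one noisy spiking neuron computes a gap version of element distinctness on $n$ unbounded real inputs, while sigmoidal nets need $(n-4)/2-1$ hidden units for it. The proof rests on the shattering bound of [Sontag, 1997]. We know of no larger published separation of this kind for unrestricted depth and weights. Recent work counts the linear regions of spiking networks, and points out that lower bounds and separations are scarce [Singh et al., 2023], [Singh et al., 2026]. [Li et al., 2026] study sigmoidal nets on Boolean inputs, and [Fono et al., 2026] study the cost of simulating a leaky neuron on digital hardware.

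We show that the advantage of spiking neurons is not limited to any polynomial. With unbounded inputs, a fixed gap and a fixed noise level, it can be exponential for non-leaky neurons (Theorem 2.1). With a fixed time window and a shrinking gap, it can be unbounded for a single leaky neuron with three synapses, even against generalized nets (Theorem 4.1). The second result rests on a theorem about limits of decision boundaries of nets of bounded size (Theorem 3.1).

## 2 An Exponential Lower Bound for Sigmoidal Nets

Fix weights $w_1,\dots,w_n\in(0,\frac12]$. For $s=(s_0,\dots,s_{n+1})\in[0,\infty)^{n+2}$ put $t_0:=s_0$ and

$$t_i:=\min\Big(\frac{(n+1)\,t_{i-1}}{n}\,,\ \frac{(n+1)\,t_{i-1}+w_is_i}{n+w_i}\Big)\qquad(i=1,\dots,n)\,.\tag{1}$$

We consider the function

$$RACE_n(s)=\begin{cases}1\,,&\text{if } s_{n+1}\ge 2t_n+1\\ 0\,,&\text{if } s_{n+1}\le 2t_n\\ \text{arbitrary},&\text{else.}\end{cases}$$

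A spiking network receives $s_i$ as a spike at time $c\,s_i$, for a constant $c>0$, together with a reference spike at time 0. Its output is 1 if its output neuron fires.

**Theorem 2.1** *For every $\delta>0$ and a suitable $c$, the function $RACE_n$ is computed with probability $\ge1-\delta$ by $n+1$ noisy non-leaky neurons with three synapses each. If $w_1,\dots,w_n$ are algebraically independent over $\mathbf Q$, then every sigmoidal net that computes $RACE_n$ has at least $2^{n/2}$ gates.*

Almost all choices of weights are algebraically independent. By the Lindemann–Weierstrass theorem a concrete choice is $w_i=e^{-\sqrt{p_i}}$, with $p_i$ the $i$-th prime.

The lower bound comes from the behaviour of a sigmoidal net far from the origin. A *tail* around a vector $v$ is a set $\{\rho u: u\in U,\ \rho\ge\rho_0\}$, where $U$ is a neighbourhood of $v$. The following lemma is in the spirit of the logarithmic limit sets of [Bergman, 1971]. Our use of dimension over $\mathbf Q$ to measure a circuit is related to [Shoup & Smolensky, 1997].

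**Lemma 2.2** *Let $a_1,\dots,a_k$ be the vectors of weights with which the gates of a sigmoidal net read the network input. Let $\Lambda$ be the additive group that they generate. If $m\cdot v\neq0$ for all nonzero $m\in\Lambda$, then the output of the net is constant on some tail around $v$.*

**Proof:** Call a function of $s$ *expandable* if on some tail it equals $G(e^{-m_1\cdot s},\dots,e^{-m_p\cdot s})$, where $G$ is a power series that converges near 0, and $m_j\in\Lambda$, $m_j\cdot v>0$. Expandable functions form a ring, and each is bounded on some tail. If $g$ is expandable and $f$ is analytic at the constant term of $g$, then $f(g)$ is expandable.

We claim that an expandable $g$ has constant sign ($+$, $0$ or $-$) on some tail. Collect terms to write $g=\sum_m c_me^{-m\cdot s}$. Only finitely many monomials of $G$ have $m\cdot v$ below any given bound. If all $c_m$ vanish, then $g=0$. Otherwise exactly one $m_0$ with $c_{m_0}\ne0$ minimizes $m\cdot v$, because $m\mapsto m\cdot v$ is injective on $\Lambda$.

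Choose $q$ with $q\,m_j\cdot v>m_0\cdot v$ for $j=1,\dots,p$, and split off the terms of $G$ of degree $\ge q$. Then $g-c_{m_0}e^{-m_0\cdot s}$ consists of finitely many terms with $m\cdot v>m_0\cdot v$ and a remainder $O(\max_{1\le j\le p}e^{-q\,m_j\cdot s})$. These finitely many strict inequalities persist near $v$. Hence $g$ has the sign of $c_{m_0}$ on some tail.

We now show by induction that every gate computes an expandable function, and that every threshold gate is constant on a tail. The input of a gate is $a\cdot s+g$, with $a\in\Lambda$ and $g$ expandable.

If $a\ne0$, then $a\cdot v\neq0$. A threshold gate or $\pi$-gate is then constant on a tail. A logistic gate computes

$$\frac1{1+e^{-a\cdot s}e^{-g}}=1-\frac1{1+e^{a\cdot s}e^{g}}\,,$$

and one of these two forms shows that it is expandable.

If $a=0$, a logistic gate computes an analytic function of $g$. By the claim, applied to $g$ and $g-1$, there is a tail on which a threshold gate is constant and a $\pi$-gate is constant or equal to $g$. Finally, $\tanh u$ is an affine function of the logistic function of $2u$. ∎

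**Proof of Theorem 2.1:** We begin with the lower bound. For $S\subseteq\{1,\dots,n\}$ let $\ell_S(s_0,\dots,s_n)$ be the linear form that results for $t_n$ if one takes the second entry in (1) exactly for $i\in S$. The second entry is the smaller one exactly when $s_i<(1+\frac1n)t_{i-1}$. By choosing $s_1,s_2,\dots$ in turn we find a nonempty open cone $C_S$ of positive vectors on which $t_n=\ell_S$.

Let a sigmoidal net with $k$ gates compute $RACE_n$. We claim that $\Lambda$ contains, for each $S$, a nonzero multiple $m^S$ of the coefficient vector of $s_{n+1}-2\ell_S$.

Otherwise each of the countably many nonzero $m\in\Lambda$ is orthogonal only to a proper subspace of the hyperplane $s_{n+1}=2\ell_S$. Then some $v$ in this hyperplane with $(v_0,\dots,v_n)\in C_S$ satisfies the assumption of Lemma 2.2. Let $e_{n+1}$ be the last unit vector. Every tail around $v$ contains $\rho v$ and $\rho v+e_{n+1}$ for large $\rho$, and $RACE_n$ has the values 0 and 1 at these points. This contradiction proves the claim.

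The numbers $n+w_i$ are algebraically independent. Hence $\mathbf Q(w_1,\dots,w_n)$ has a valuation that is trivial on $\mathbf Q$ and satisfies $\operatorname{val}(n+w_i)=2^i$: assign to a polynomial in the $n+w_i$ the least weighted degree of its monomials. By Chevalley's theorem this valuation extends to $\mathbf R$ (see [Engler & Prestel, 2005]).

The coefficient of $s_0$ in $\ell_S$ is a nonzero rational multiple of $\prod_{i\in S}(n+w_i)^{-1}$. Thus

$$\operatorname{val}(m^S_{n+1})-\operatorname{val}(m^S_0)=\sum\nolimits_{i\in S}2^i\,.\tag{2}$$

The numbers $m_0^S$ lie in a $\mathbf Q$-vector space of dimension $\le k$. Nonzero numbers with distinct valuations are linearly independent over $\mathbf Q$, so $\operatorname{val}(m^S_0)$ takes at most $k$ values. The same holds for $\operatorname{val}(m^S_{n+1})$. The right side of (2) takes $2^n$ values, and therefore $k^2\ge2^n$.

We now construct the spiking network. All neurons get the same threshold $\Theta$. We choose $\Theta$, then $L$, so large that

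$$\gamma:=\int_{-\infty}^{b-\Theta}h(u)\,du\le\frac{\delta}{6(n+1)}\,,\qquad \exp\Big(-\int_0^Lh(u-\Theta-b)\,du\Big)\le\frac{\delta}{2(n+1)}\,,$$

and we put $c:=5nL$. This choice has two consequences.

- While a potential is $\le0$ and monotone with absolute slope $\ge\sigma$, the neuron fires with probability $\le\gamma/\sigma$.
- If a potential rises from 0 with slope $\ge1$ for a time $L$, the neuron stays silent with probability $\le\delta/(2(n+1))$.

Write $\tilde t_i$ for the firing time of the $i$-th neuron, and $\tilde t_0:=cs_0$. For $1\le i\le n$ this neuron has the potential

$$-t+(n+1)(t-\tilde t_{i-1})_++w_i(t-cs_i)_+\,,$$

whose first term comes from the reference spike. It falls with slope $\le-\frac12$ until $\tilde t_{i-1}$, and then rises with slope $\ge n$. It returns to 0 at the time given by (1) for the arguments $\tilde t_{i-1}$ and $cs_i$. With probability $\ge1-\delta/(n+1)$ the neuron fires within time $L$ after that moment, and not before it.

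The right side of (1) is positively homogeneous, and it is increasing and $(1+\frac1n)$-Lipschitz in $t_{i-1}$. If no neuron fails, we therefore have

$$0\le\tilde t_n-ct_n\le L\sum\nolimits_{j<n}(1+\tfrac1n)^j\le2nL\,.$$

The output neuron has the potential $-t+2(t-\tilde t_n)_+-2(t-cs_{n+1})_+$. If $s_{n+1}\le2t_n$, this potential is $\le0$ throughout and has at most three monotone pieces, each of absolute slope $\ge1$. If $s_{n+1}\ge2t_n+1$, then $cs_{n+1}\ge2\tilde t_n+L$, so it rises from 0 with slope 1 during $[2\tilde t_n,2\tilde t_n+L]$. In both cases the output neuron errs with probability $\le\delta/(n+1)$. ∎

Since $t_n=\min_S\ell_S$, a disjunction of $2^n$ threshold gates computes $RACE_n$. Hence the bound is optimal up to a factor 2 in the exponent. It depends on the saturation of the activation functions, since $O(n)$ ReLU gates evaluate (1). We next turn to a bound that covers such gates as well.

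## 3 Decision Boundaries of Nets of Bounded Size

We ask which curves can be limits of decision boundaries of generalized nets with a bounded number of gates. Three difficulties arise.

- Counting sign changes shows that such nets cannot approximate all continuous functions [Yarotsky, 2021], but it does not exclude a given curve without oscillations.
- Nets with diverging weights can converge to functions that no net of the same size computes [Petersen et al., 2021].
- It does not suffice to show that the curve has no closed form. The Lambert function $W$, which gives the firing times of certain leaky neurons [Göltz et al., 2021], has none [Bronstein et al., 2008]. Yet four gates decide whether $ye^y\ge x$.

Our answer is that the *slope* of a limit curve must be obtainable from its two coordinates by solving algebraic equations and first order linear differential equations in two variables. We make this precise in the language of differential fields.

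"Definable" will mean definable with parameters in $(\mathbf R,+,\cdot,\exp,\arctan,\operatorname{erf})$. Let $I$ be a bounded open interval, let $\varphi:I\to\mathbf R$ be definable and analytic, and put $\psi:=\varphi'$. We call $\varphi$ *approachable* if there are generalized nets $N_j$ with a bounded number of gates, and positive numbers $\eta_j\to0$, such that

$$N_j(x,\varphi(x)-\eta_j)\ne N_j(x,\varphi(x)+\eta_j)\quad\text{for all }x\in I\text{ and all }j\,.$$

An *ambient field* is an algebraically closed field $M$ with a derivation $D$ whose field of constants is $\mathbf C$. We require that $M$ contains the definable analytic functions on $I$, and that $D$ acts on them as $d/dx$.

A *planar field* is an algebraically closed subfield $F\supseteq\mathbf C(x,\varphi)$ of $M$ with commuting $\mathbf C$-linear derivations $\partial_1,\partial_2:F\to F$ such that

$$\partial_1x=\partial_2\varphi=1\,,\qquad\partial_2x=\partial_1\varphi=0\,,\qquad Df=\partial_1f+\psi\,\partial_2f\ \text{ for } f\in F\,.$$

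It need not contain $\psi$.

A *linear step* is an extension $F\subset F'$ of planar fields, respecting $\partial_1$ and $\partial_2$, in which $F'$ is the algebraic closure of $F(z)$ for some $z\notin F$ with

$$\partial_iz=\alpha_iz+\beta_i\,,\qquad\alpha_i,\beta_i\in F\quad(i=1,2)\,.\tag{3}$$

Since $z$ is transcendental over $F$, the equation $\partial_1\partial_2z=\partial_2\partial_1z$ is equivalent to

$$\partial_1\alpha_2=\partial_2\alpha_1\,,\qquad\partial_1\beta_2-\partial_2\beta_1=\alpha_1\beta_2-\alpha_2\beta_1\,.\tag{4}$$

Suppose that $\mu_1,\dots,\mu_m$ are real numbers for which $x,\varphi,e^{\mu_lx},e^{\mu_l\varphi}$ $(l=1,\dots,m)$ are algebraically independent over $\mathbf C$. Let $F_0$ be the algebraic closure of the field that they generate over $\mathbf C$. It becomes a planar field if one differentiates these generators as though $x$ and $\varphi$ were independent variables.

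**Theorem 3.1** *If in this situation $\varphi$ is approachable, then some ambient field contains a finite chain of linear steps $F_0\subset F_1\subset\dots\subset F_s$ with $\psi\in F_s$.*

The proof is given in the Appendix. We regard the whole sequence $(N_j)$ as one net over a valued field, in which passing to the limit means passing to the residue field. Each gate then contributes at most one linear step to the residue field, however its weights diverge. The two partial derivatives cannot remain separately defined all the way to the gate that switches along the curve. At the first point where they fail, they reveal the slope $\psi$.

## 4 No Bounded Number of Gates Replaces One Leaky Neuron

We consider a leaky integrate-and-fire neuron with exponentially decaying synaptic currents. Let $1/\mu_1$ be its membrane time constant, and let $1/\mu_2$ and $1/\mu_3$ be the time constants of excitatory and inhibitory currents. For distinct $\mu_1,\mu_2,\mu_3>0$ the two response functions are

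$$\varepsilon_l(s)=\frac{e^{-\mu_1s}-e^{-\mu_ls}}{\mu_l-\mu_1}\qquad(s\ge0,\ l=2,3)\,.$$

The neuron receives excitatory spikes at times $0$ and $y$, and an inhibitory spike of strength $w>0$ at time $x$. Its potential is

$$P(t;x,y)=\varepsilon_2(t)+\varepsilon_2(t-y)-w\,\varepsilon_3(t-x)\,.$$

We fix any threshold with $\max\varepsilon_2<\Theta<2\max\varepsilon_2$, so that the neuron is a coincidence detector. Put $Q(t,y):=\varepsilon_2(t)+\varepsilon_2(t-y)$. The continuous function $\max_tQ(t,y)$ equals $2\max\varepsilon_2$ at $y=0$ and tends to $\max\varepsilon_2$ as $y\to\infty$. Let $y_*>0$ be the first point where it equals $\Theta$. For $x,y\in[0,2y_*]$ and $\eta>0$ we define

$$FIRE_\eta(x,y)=\begin{cases}1\,,&\text{if }\sup_tP(t;x,y)\ge\Theta+\eta\\0\,,&\text{if }\sup_tP(t;x,y)\le\Theta-\eta\\\text{arbitrary},&\text{else.}\end{cases}$$

*For every $\eta>0$ a single noisy neuron computes $FIRE_\eta$ with arbitrarily high reliability.* To see this, multiply the weights and the threshold by a large factor $\lambda$, as in [Maass, 1996]. Observe the neuron during a fixed interval after which $P<\Theta$ for all inputs. In the second case of the definition its firing rate is at most $h(b-\lambda\eta)$. In the first case the rate is at least $h(\lambda\eta/2-b)$ during an interval of length proportional to $\eta$, because $P$ is Lipschitz. Both error probabilities tend to 0 as $\lambda\to\infty$.

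**Theorem 4.1** *Let $\mu_1,\mu_2,\mu_3$ be linearly independent over $\mathbf Q$, let $\Theta$ be as above, and fix any sufficiently small $w>0$. Then the least number of gates of a generalized net that computes $FIRE_\eta$ tends to infinity as $\eta\to0$.*

The proof shows that the time at which the potential touches the threshold cannot be reached by linear steps. The following lemma handles a single step. It is proved in the Appendix with the differential forms of [Ax, 1971] and [Rosenlicht, 1976], and it is a two-variable relative of the theorem of [Rosenlicht, 1969]. A *monomial* is a product $u_1^{n_1}u_2^{n_2}u_3^{n_3}$ with integer exponents that are not all 0.

**Lemma 4.2** *Let $\mu_1,\mu_2,\mu_3$ be linearly independent over $\mathbf Q$. Let $T$ and $u_1,u_2,u_3\ne0$ be elements of an ambient field with $Du_l=-\mu_lu_l\,DT$. Let $F\subset F'$ be a linear step with generator $z$. If $F(T,u_1,u_2,u_3)$ has transcendence degree $\le2$ over $F$, and $z$ is algebraic over it, then $F$ contains $T$ or a monomial.*

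**Proof of Theorem 4.1:** *The boundary curve.* For $t\le y_*$ we have $Q(t,y_*)<\Theta$. For $t>y_*$ this function is a nontrivial combination of two exponentials, so its derivative has at most one zero, which is simple. Hence it attains its maximum $\Theta$ at a single point $T_*>y_*$, with $Q_t=0$ and $Q_{tt}<0$. Moreover $Q_y\ne0$ at $(T_*,y_*)$. Otherwise $\varepsilon_2'$ would vanish at both $T_*-y_*$ and $T_*$, whereas it has only one positive zero.

For $x\in[0,y_*]$ the equations $P=\Theta$, $P_t=0$ read

$$(Q,Q_t)(t,y)=(\Theta,0)+w\cdot(\varepsilon_3,\varepsilon_3')(t-x)\,.\tag{5}$$

The Jacobian $J$ of the left side with respect to $(y,t)$ has determinant $Q_yQ_{tt}\neq0$ at $y=y_*$, $t=T_*$. For small $w$ the implicit function theorem gives a unique nearby solution $y=\varphi(x)$, $t=T(x)$. These functions are analytic and definable on $I:=(0,y_*)$.

For small $w$ and $y$ near $y_*$, the potential is uniformly close to $Q(\cdot,y_*)$, and close to it in $C^2$ near $T_*$. So its global maximum is its unique critical point near $T_*$. Therefore $\sup_tP$ is smooth in $(x,y)$ there, equals $\Theta$ on the graph of $\varphi$, and has a $y$-derivative bounded away from 0. It follows that for a constant $c$ and small $\eta$, the function $FIRE_\eta$ has different prescribed values at $(x,\varphi(x)\pm c\eta)$. If the theorem fails, then $\varphi$ is approachable.

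*Algebraic independence.* By (5), as $w\to0$,

$$(\varphi-y_*,\,T-T_*)/w\ \longrightarrow\ J^{-1}\big(\varepsilon_3(T_*-x),\,\varepsilon_3'(T_*-x)\big)$$

uniformly on $I$. The two limit functions span the same space as $e^{\mu_1x}$ and $e^{\mu_3x}$. Linear independence is an open condition, so $1,x,\varphi,T$ are linearly independent over $\mathbf R$ for small $w>0$. The nine functions $\mu_lx,\ \mu_l\varphi,\ -\mu_lT$ are then linearly independent over $\mathbf Q$ modulo constants.

The theorem of [Ax, 1971] says that $r$ analytic functions with this property, together with their exponentials, generate a field of transcendence degree $\ge r+1$ over $\mathbf C$. With $u_l:=e^{-\mu_lT}$, the field

$$\mathbf C(x,\ \varphi,\ T,\ e^{\mu_lx},\ e^{\mu_l\varphi},\ u_l\ :\ l=1,2,3)\tag{6}$$

therefore has transcendence degree $\ge10$. Put $v_l:=A_lu_l$, where

$$A_1=\frac{1+e^{\mu_1\varphi}}{\mu_2-\mu_1}-\frac{we^{\mu_1x}}{\mu_3-\mu_1}\,,\qquad A_2=-\frac{1+e^{\mu_2\varphi}}{\mu_2-\mu_1}\,,\qquad A_3=\frac{we^{\mu_3x}}{\mu_3-\mu_1}\,.$$

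Equation (5) says that $\sum v_l=\Theta$ and $\sum\mu_lv_l=0$, that is

$$v_2=\frac{\mu_3\Theta-(\mu_3-\mu_1)v_1}{\mu_3-\mu_2}\,,\qquad v_3=\frac{\mu_2\Theta-(\mu_2-\mu_1)v_1}{\mu_2-\mu_3}\,.\tag{7}$$

So $u_2$ and $u_3$ can be dropped from the twelve generators in (6), and the other ten are algebraically independent. In particular $A_1\neq0$, the planar field $F_0$ of section 3 is defined, and $T,v_1$ are algebraically independent over $F_0$.

By (7), $v_1,v_2,v_3$ are polynomials of degree 1 in $v_1$ with three distinct zeros. Hence no monomial lies in $F_0$. Write $u=(u_1,u_2,u_3)$. The field $F_0(T,u)$ has transcendence degree 2 over $F_0$.

*The slope.* Put $\ell_0:=\varepsilon_2'(T)$, $\ell_1:=\varepsilon_2'(T-\varphi)$ and $\ell_2:=\varepsilon_3'(T-x)$. These arise from $u$ by an invertible linear map over $F_0$. Indeed, $\ell_0$ and $\ell_1$ involve only $u_1$ and $u_2$, with determinant a nonzero multiple of $e^{\mu_2\varphi}-e^{\mu_1\varphi}$, and $\ell_2$ involves $u_3$.

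The equation $P_t=0$, and differentiation of $P=\Theta$ along the curve, give

$$\ell_0+\ell_1=w\ell_2\,,\qquad\psi\,\ell_1=w\ell_2\,.$$

Since $\ell_1=-P_y\ne0$, we have $\psi\in F_0(T,u)$. If $\psi$ were in $F_0$, then all $\ell_i$, and hence all $u_l$, would be $F_0$-multiples of $\ell_1$. From $\sum A_lu_l=\Theta\ne0$ we would get $\ell_1\in F_0$ and $u_1\in F_0$, which is false. Thus $\psi\notin F_0$.

*The contradiction.* If $\varphi$ is approachable, Theorem 3.1 gives linear steps $F_0\subset\dots\subset F_s$ with $\psi\in F_s$. Since $\psi\in F_0(T,u)\setminus F_0$, the transcendence degree of $(T,u)$ over $F_s$ is less than 2. Take $r$ such that it is 2 over $F_r$ and less than 2 over $F_{r+1}$. The generator of this step is then algebraic over $F_r(T,u)$.

By Lemma 4.2, $F_r$ contains $T$ or a monomial. That element lies in $F_0(T,u)\setminus F_0$, so the transcendence degree of $(T,u)$ over $F_r$ is already less than 2. This is a contradiction. ∎

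Almost all time constants satisfy the assumption of Theorem 4.1, and some such assumption is necessary. If all $\mu_l$ are integer multiples of one number $\mu$, then $\sup_tP\ge\Theta$ is a semialgebraic condition on $e^{\mu x}$ and $e^{\mu y}$, and one fixed generalized net decides it.

The sizes of these fixed nets are, however, unbounded. A change of the time constants that moves $P$ by at most $\eta/2$ turns a lower bound for the gap $\eta$ into one for the gap $\eta/2$, on the same window. Hence for every $k$ there are also rational time constants, and a gap, for which more than $k$ gates are needed.

## 5 Conclusions

Sigmoidal nets cannot in general reproduce the firing decisions of noisy spiking networks with polynomial overhead. If the gap may shrink, no overhead that depends only on the numbers of neurons and synapses is sufficient, even for generalized nets. In the other direction, [Maass, 1996] simulates nets of $\pi$-gates by noisy spiking networks whose response functions have a linear initial segment.

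Both of our results have limits. Theorem 2.1 uses unbounded inputs, non-leaky neurons and irrational weights, and it does not extend to ReLU nets. Theorem 4.1 uses a bounded window and a standard leaky neuron, but the ratio of signal to noise grows as the gap shrinks. It gives no rate of growth, and the curve used in its proof cannot yield a fast one: near that curve Newton's method locates the peak with $O(\log\log(1/\eta))$ generalized gates. We leave open whether this rate is optimal.

## Appendix

**Proof of Theorem 3.1:** We use two groups of known facts.

First, the real field with $\exp$, $\arctan$ and $\operatorname{erf}$ is o-minimal [Wilkie, 1999]. Hence for each definable family of functions on $I$ there is a bound $B$ such that, for each member, $I$ splits into at most $B$ points and open intervals, with the member $C^1$ and monotone on each interval. Likewise the members of a definable family of subsets of $I$ have a bounded number of components [van den Dries, 1998].

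Second, an algebraically closed valued field has an algebraically closed residue field and a divisible value group. For an extension $E\subseteq E'$ of valued fields, with residue fields $\bar E,\bar E'$ and value groups $\Gamma,\Gamma'$, one has [Engler & Prestel, 2005]

$$\operatorname{trdeg}(\bar E'/\bar E)+\dim_{\mathbf Q}\big((\Gamma'/\Gamma)\otimes\mathbf Q\big)\le\operatorname{trdeg}(E'/E)\,.\tag{8}$$

Derivations that preserve a valuation ring and its maximal ideal, such as those below, are studied in general in [Aschenbrenner et al., 2017].

*Step 1: the ambient field.* Fix a nonprincipal ultrafilter on $\mathbf N$, and take all limits in $j$ along it. Call $A\subseteq\mathbf N\times I$ *negligible* if the outer measure of its sections $A_j$ tends to 0. The negligible sets form a proper ideal. Fix an ultrafilter on $\mathbf N\times I$ that contains their complements, and call its members *large*.

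Consider sequences $f=(f_j)$ of functions $I\to\mathbf R$, where each sequence is drawn from one definable family. Identify two sequences if they agree on a large set, and compare them in the same way. The classes form an ordered field. It is real closed, because square roots and least real roots of polynomials are definable. Adjoining $\sqrt{-1}$ gives an algebraically closed field $K$. The sequences of complex constants form an algebraically closed subfield $C$.

Termwise differentiation defines a derivation $D$ of $K$, with the value 0 taken at points of non-differentiability. It is well defined, since two definable functions have the same derivative at all but finitely many of the points where they agree.

Let $\eta$ and $\omega$ range over the positive elements of $C$ with $\eta_j\to0$ and $\omega_j\to\infty$. Put

$$\mathfrak m:=\{f\in K:|f|\le\eta\text{ for some }\eta\}\,,\qquad O:=\{f\in K:|f|\le\omega\text{ for all }\omega\}\,.$$

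Then $O$ is a ring containing $\mathfrak m$, and a nonzero $f$ lies outside $O$ exactly if $1/f\in\mathfrak m$. So $O$ is a valuation ring with maximal ideal $\mathfrak m$. Let $M:=O/\mathfrak m$, and denote residues by a bar. The field $M$ is algebraically closed, and $\bar C=\mathbf C$. In checking that $M$ is an ambient field we may treat real and imaginary parts separately.

Suppose that $|f|\le c$ with $0<c\in C$, and let $A$ be the large set where this holds. By piecewise monotonicity, $\int_{A_j}|f_j'|\le2Bc_j$. Markov's inequality shows for every $\omega$ that $|Df|\le c\,\omega$ on $A$ outside a negligible set. So $|f|\le\eta$ implies $|Df|\le\sqrt\eta$, and $|f|\le\sqrt\omega$ implies $|Df|\le\omega$. Hence

$$D\mathfrak m\subseteq\mathfrak m\,,\qquad DO\subseteq O\,,\tag{9}$$

and $D$ induces a derivation of $M$.

Suppose that $f\in O$ and $|Df|\le\eta$. The set where $f_j$ is locally $C^1$ and $|f'_j|\le\eta_j$ has a bounded number of components. For some $r$ the $r$-th components form a large set. On it $f$ differs from an element of $C$ by at most $\eta|I|$. Thus $\bar f\in\mathbf C$, and $M$ has the constants $\mathbf C$.

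Finally, a nonzero definable analytic function $g$ has finitely many zeros. So the sets $\{|g|\le\eta\}$ and $\{|g|\ge\omega\}$ are negligible, and $g$ is a unit of $O$. Hence these functions embed in $M$.

*Step 2: the gate that switches.* Let $y_j(x)$ be the infimum of the numbers $y\ge\varphi(x)-\eta_j$ with $N_j(x,y)\neq N_j(x,\varphi(x)-\eta_j)$. Nets of bounded size form a definable family, so this defines an element $y\in K$. We have $y-\varphi\in\mathfrak m$. By (9), $Dy$ lies in $O$ and has the residue $\psi$.

Fix $(j,x)$. The function $N_j(x,\cdot)$ is not constant near $y_j(x)$. Go through the gates in order, viewing them as functions of the second variable near $y_j(x)$. As long as the earlier gates are analytic there, so is the input $a$ of the next gate. Replace that gate by its constant value, 0 or 1, in two cases:

- it is a threshold gate and $a\ne0$ at $y_j(x)$;
- it is a threshold, reciprocal or logarithm gate and $a$ vanishes identically near $y_j(x)$.

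The output of the net is not analytic at $y_j(x)$. So we must reach a threshold, reciprocal or logarithm gate whose input $G$ vanishes at $y_j(x)$, but not identically in the second variable. We stop at the first one.

After the replacements, $G$ is computed by a net without threshold gates, all of whose gates are analytic in both variables near $(x,y_j(x))$. There are only finitely many possibilities for the form of this net, and one of them occurs on a large set of pairs $(j,x)$. We fix that form. Its weights are elements of $C$.

Before each gate $\log|a|$, $\arctan a$ or $\operatorname{erf}a$ we insert auxiliary gates that compute $1/a$, $1/(1+a^2)$ or $e^{-a^2}$, respectively. The polynomial expressions in the weights, the two inputs and the gates are then closed under partial differentiation. For such an expression $g$, the values of $g$ and of its two partial derivatives at $(x,y_j(x))$ define elements $g,g_1,g_2$ of $K$. The chain rule gives

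$$Dg=g_1+Dy\cdot g_2\,.\tag{10}$$

The derivatives of $G$ of all orders in the second variable are given by polynomials that do not depend on $(j,x)$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. If these were all 0 in $K$, then on a large set all derivatives would vanish at $y_j(x)$, contrary to the choice of $G$. Since $G$ itself is 0 in $K$, one of these derivatives (possibly of order 0) is an expression $R$ with

$$R=0\quad\text{and}\quad R_2\ne0\quad\text{in }K\,.\tag{11}$$

*Step 3: following the gates.* Call an algebraically closed field $E$ with $C\subseteq E\subseteq K$ *admissible* if it is equipped with commuting $C$-linear derivations $\partial_1,\partial_2:E\to E$ such that

$$Df=\partial_1f+Dy\cdot\partial_2f\quad\text{for all }f\in E\,.\tag{12}$$

Call it *bounded* if both $\partial_i$ map $O\cap E$ into $O$ and $\mathfrak m\cap E$ into $\mathfrak m$.

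If $E$ is admissible but not bounded, then $\psi\in\bar E$. Indeed, take $f\in O\cap E$ with some $\partial_if\notin O$, or $f\in\mathfrak m\cap E$ with some $\partial_if\notin\mathfrak m$. By (9) and (12) this holds for $i=2$. In both cases $Df/\partial_2f\in\mathfrak m$, so $\psi$ is the residue of $-\partial_1f/\partial_2f$.

We go through the gates and maintain an admissible field $E$ with three properties:

1. $E$ contains $x$, $y$ and the gates $g$ treated so far, and $\partial_ig=g_i$ for all of them.
2. $\bar E$ is the end of a chain of linear steps that starts at $F_0$.
3. If $E$ is bounded, its derivations induce those of the planar field $\bar E$.

As soon as $\psi\in\bar E$ the theorem is proved, and we stop.

We start with the algebraic closure $E$ of $C(x,y,e^{\mu_lx},e^{\mu_ly}:l\le m)$. The residues of these generators are the algebraically independent generators of $F_0$. By (8) the generators are algebraically independent over $C$, and $\bar E=F_0$. The usual formulas for their partial derivatives make $E$ admissible, with properties 1–3.

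Let $\theta$ be the next gate, and $a\in E$ its input. We may assume that $E$ is bounded, since otherwise we stop.

If $\theta\in E$, compare (10) and (12). Either $\partial_i\theta=\theta_i$ for both $i$, and we continue with the same field, or $Dy\in E$, and we stop.

If $\theta\notin E$, then $\theta$ is transcendental over $E$, and it is an exponential, logarithm, arctan or erf gate. For an exponential gate, $\theta_i=\theta\,\partial_ia$. For the others, $\theta_i=g\,\partial_ia$, where $g\in E$ is a constant multiple of an auxiliary gate and satisfies $\partial_1g\,\partial_2a=\partial_2g\,\partial_1a$.

Put $\partial_i\theta:=\theta_i$, and extend the derivations to the algebraic closure $E'$ of $E(\theta)$. They commute and satisfy (12) on $E$ and at $\theta$, hence on $E'$. So $E'$ is admissible and has property 1. If $\bar E'=\bar E$, it also has properties 2 and 3.

Assume that $\bar E'\neq\bar E$. By (8), $E(\theta)$ then has the same value group as $E$, and it contains a unit whose residue is not in $\bar E$. Write this unit as $e\prod_l(\theta-c_l)^{\pm1}$ with $e,c_l\in E$. Write $\theta-c_l=d_lz_l$ with $d_l\in E$ and units $z_l$. Our unit is then a unit of $E$ times $\prod_lz_l^{\pm1}$, so one of the $z_l$, say $z$, has $\bar z\notin\bar E$. By (8), $\bar E'$ is the algebraic closure of $\bar E(\bar z)$.

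Since $z$ is an affine function of $\theta$ over $E$, it satisfies equations (3) and (4) with $\alpha_i,\beta_i\in E$. If these four coefficients lie in $O$, we define $\partial_i\bar z:=\bar\alpha_i\bar z+\bar\beta_i$. Taking residues in (4) and (12) shows that this makes $\bar E\subset\bar E'$ a linear step. Thus $E'$ has property 2. It has property 3 as well, because derivations extend uniquely to algebraic extensions.

Otherwise let $1/q$ be a coefficient of largest absolute value among the four. Then $q\in\mathfrak m$. The elements $\alpha_i^*:=q\alpha_i$ and $\beta_i^*:=q\beta_i$ lie in $O$, and one of them is 1. By (4) and the boundedness of $E$,

$$\alpha_1^*\beta_2^*-\alpha_2^*\beta_1^*=q\,(\partial_1\beta_2^*-\partial_2\beta_1^*)-\beta_2^*\,\partial_1q+\beta_1^*\,\partial_2q\ \in\ \mathfrak m\,.\tag{13}$$

By (9) we also have $q\,Dz\in\mathfrak m$, that is

$$(\bar\alpha_1^*\bar z+\bar\beta_1^*)+\psi\,(\bar\alpha_2^*\bar z+\bar\beta_2^*)=0\,.$$

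The second bracket is nonzero, since otherwise all four residues would vanish by the transcendence of $\bar z$. By (13) the first bracket is an $\bar E$-multiple of the second. Hence $\psi\in\bar E$, and we stop.

If we never stopped, the final field would contain $R$, with $\partial_2R=R_2$. This contradicts (11). ∎

**Proof of Lemma 4.2:** Let $\Omega$ be the $M$-vector space of Kähler differentials of the ambient field $M$ over $\mathbf C$. It carries the linear form $\langle f\,dg\rangle:=f\,Dg$ and the additive operator $\mathcal L(f\,dg):=Df\,dg+f\,d(Dg)$, see [Ax, 1971]. For $f\in F'$ put

$$\nu_f:=df-\partial_1f\,dx-\partial_2f\,d\varphi\,.$$

The map $f\mapsto\nu_f$ is a derivation, and $\langle\nu_f\rangle=0$. From $D=\partial_1+\psi\partial_2$ and $\partial_1\partial_2=\partial_2\partial_1$ one gets

$$\mathcal L\nu_f=\nu_{\partial_1f}+\psi\,\nu_{\partial_2f}\,.$$

So the $M$-span $Z$ of the $\nu_f$ with $f\in F$ is stable under $\mathcal L$. Write $\equiv$ for congruence modulo $Z$. By (3),

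$$\mathcal L\nu_z\equiv\kappa\,\nu_z\,,\qquad\text{where }\kappa:=\alpha_1+\psi\alpha_2\,.$$

The forms $\omega_l:=du_l/u_l+\mu_l\,dT$ satisfy $\langle\omega_l\rangle=0$ and $\mathcal L\omega_l=d\langle\omega_l\rangle=0$.

Let $L$ be the algebraic closure of $F(T,u_1,u_2,u_3)$. Modulo $Z$, the $M$-span of $dL$ is generated by $dx$, $d\varphi$ and the differentials of a transcendence basis of $L$ over $F$. So it has dimension $\le4$. Since $\langle dx\rangle=1$, the kernel $V$ of $\langle\cdot\rangle$ in this space has dimension $\le3$. It contains the classes of $\omega_1,\omega_2,\omega_3$ and $\nu_z$.

Let $\Omega_F$ be the space of differentials of $M$ over $F$. The natural map $\Omega\to\Omega_F$ annihilates $Z$. We claim that there is a nonzero $c\in\mathbf C^3$ such that

$$\sum\nolimits_lc_l\,\omega_l=dv\qquad\text{or}\qquad\sum\nolimits_lc_l\,\omega_l=dp/p\qquad\text{in }\Omega_F\,,\tag{14}$$

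for some $v\in M$ or some nonzero $p\in M$.

Suppose first that the $\omega_l$ are dependent modulo $Z$. Take a shortest relation, with one coefficient equal to 1, and apply $\mathcal L$. The result is a shorter relation, so all coefficients are constants. This gives (14) with $v=0$.

Otherwise the $\omega_l$ form a basis of $V$, and $\nu_z\equiv\sum p_l\,\omega_l$ with unique $p_l$. These coefficients lie in $L$. Indeed, $\nu_z$, the $\omega_l$ and the generators of $Z$ are differentials of $L$, and in characteristic 0 such differentials stay linearly independent over $M$ if they are so over $L$.

Not all $p_l$ vanish, because $\nu_z$ maps to $dz\ne0$ in $\Omega_F$. Applying $\mathcal L$ gives $Dp_l=\kappa p_l$. Hence $p_l=c_lp$ with $0\ne c\in\mathbf C^3$, $0\neq p\in L$ and $Dp=\kappa p$. Now consider

$$\chi:=dp/p-\alpha_1\,dx-\alpha_2\,d\varphi\,.$$

We have $\langle\chi\rangle=0$, and the first equation of (4) gives $\mathcal L\chi=\nu_{\alpha_1}+\psi\,\nu_{\alpha_2}\equiv0$. So $\chi\equiv\sum c_l'\,\omega_l$ with constants $c'_l$. If $c'\ne0$, this is the second case of (14), with $c'$ in place of $c$. If $c'=0$, then $dp=0$ in $\Omega_F$, so $p\in F$, and the first case holds with $v=z/p$. This proves the claim.

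We finish with the following fact [Rosenlicht, 1976, Proposition 4]. If $e_j\in F$ are linearly independent over $\mathbf Q$ and $\sum_je_j\,dg_j/g_j+dg=0$ in $\Omega_F$, then $g$ and all $g_j$ are algebraic over $F$. Here this means that they lie in $F$.

In the first case of (14), write the $c_l$ as integer combinations of $\mathbf Q$-independent numbers $e_j$. Then $\sum c_l\,du_l/u_l=\sum e_j\,dg_j/g_j$, where at least one $g_j$ is a monomial. By the fact, it lies in $F$.

In the second case, suppose that $c\notin\mathbf Q^3$. Write $1,c_1,c_2,c_3$ as integer combinations of $\mathbf Q$-independent numbers $e_0,e_1,\dots$ with $e_0\in\mathbf Q$. Then $p$ enters only $g_0$, and some $g_j$ with $j\ge1$ is a monomial. Again it lies in $F$.

In the remaining case $c\in\mathbf Q^3$, let $q$ be a common denominator of the $c_l$. The fact applies with the single term $g_0=p^{-q}\prod_lu_l^{qc_l}$ and with $g=q(\sum_lc_l\mu_l)\,T$. Since the $\mu_l$ are linearly independent over $\mathbf Q$, we have $\sum_lc_l\mu_l\ne0$. Therefore $T\in F$. ∎
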